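# Five Agents and a Square: A Short Impossibility Proof for Strategy-Aware Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

People who are assessed by an algorithm may alter their features to obtain a better decision. Harris, Podimata, and Wu showed that a decision maker with two actions can compensate for this behavior, while with three actions there are populations that no linear policy classifies perfectly. We give a short proof of this impossibility theorem for the same reward vectors. Enclose the contexts available to one agent in a square, cut the square into quarters, and place another agent at the center of each quarter. Whatever the first agent reports, one of the other four can copy it. The proof uses five integer points and the triangle inequality, and it shows that every policy, linear or not, errs with probability at least $1/5$. We also include a short, independent proof of the two-action regret rate.

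## 1 Introduction

A lender who publishes a decision rule should expect applicants to adjust their applications to it. If there are two possible decisions and the lender's rewards are linear, a stricter threshold cancels the adjustment. The main theorem of Harris, Podimata, and Wu [1, Theorem 5.1] says that with three decisions, there may be no linear rule that does so. Consequently, a learner in their *strategy-aware contextual bandit* model can be forced to incur linear regret.

The proof in [1] places agents on four half-lines and at one further point. It reduces to policies whose boundaries are parallel to the optimal ones, bounds the shifts of those boundaries from below and from above in two lemmas, and tunes two parameters until the bounds conflict.

This note makes three contributions. (1) We prove the theorem in one paragraph, with no auxiliary lemma, no parameter to tune, and no analysis of decision boundaries (Section 5). (2) The same argument covers all policies and all $\ell_r$ manipulation budgets, and it gives explicit error and regret bounds. (3) To complete the separation between two and three actions, we derive the two-action rate of [1, Theorem 4.3] without concentration inequalities (Section 4). Section 5 does not depend on Section 4.

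## 2 Related Work

We draw on work in *strategic learning* and, for the two-action result, in *distribution-free regression*.

**Strategic learning.** The model of [1] builds on the strategic classification game of Hardt et al. [2]. The closest later work is that of Harris, Agarwal, Podimata, and Wu [3]. They characterize the existence of a perfect policy by a condition called *separation of types*, and show that it can fail with three actions [3, Theorems 3.3 and 3.7]. Impossibility for arbitrary policies is therefore already known. Their Lemma 3.4 contains the imitation principle that we use: a policy must err if every report available to a deserving agent is also available to an undeserving one.

Trachtenberg and Rosenfeld [4] use a similar principle in binary classification. They show that positive regions with convex corners or high curvature cannot be realized exactly under strategic responses, and they illustrate a data set in which accepting one positive point forces an error on a negative one.

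Our contribution is the instance, for which checking the imitation principle amounts to quartering a square, a standard covering device. Distances to lines, normal directions, and curvature play no role. We know of no earlier proof this elementary, although our comparison with [3, 4] rests on their statements and reductions, not on a line-by-line review of their covering calculations.

**Distribution-free regression.** The two-action analysis in [1] uses sub-Gaussian tails and a matrix Chernoff bound. Its authors later obtained $\tilde O(\sqrt T)$ regret with a different algorithm under a density assumption [5]. Appendix A instead adapts the leave-one-out leverage argument of Forster and Warmuth [6] and of Mourtada, Vaškevičius, and Zhivotovskiy [7, Theorem 1]. We prove the version we need in full.

## 3 Model and Preliminaries

We use the model of [1], with contexts ranging over $\mathcal X=\mathbb R^d$. In round $t\in[T]$, the decision maker announces a *policy* $\pi_t:\mathcal X\to\{1,\dots,n\}$. An agent with *private type* $\mathbf x_t$ then presents a *context* $\mathbf x_t'$ and is assigned the action $a_t=\pi_t(\mathbf x'_t)$. Each type is drawn from a fixed distribution, independently of the past and of $\pi_t$. The decision maker sees only the context and the reward of the assigned action.

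**Assumption 3.1** (Rewards). *Action $a$ pays the agent $r^A(a)$ and pays the decision maker $\langle\boldsymbol\theta_a,\mathbf x_t\rangle+\varepsilon_t$. The noise variables $\varepsilon_t$ have mean zero and variance at most $\sigma^2$, and are independent of each other and of the types.*

**Assumption 3.2** (Best Response). *For a fixed budget $\delta>0$, the agent chooses $\mathbf x'_t$ to maximize $r^A(\pi_t(\mathbf x'))$ subject to $\|\mathbf x'-\mathbf x_t\|_2\le\delta$. An agent who cannot gain by moving reports $\mathbf x_t$.*

A policy *misclassifies* a type $\mathbf x$ if the action it assigns after the agent's best response does not maximize $\langle\boldsymbol\theta_a,\mathbf x\rangle$. It achieves *perfect classification* if this happens with probability zero.

**Definition 3.3** (Strategic Regret). *The expected strategic regret is*

$$
\mathbb E[R(T)]=\mathbb E\sum_{t=1}^T\Big(\max_a\langle\boldsymbol\theta_a,\mathbf x_t\rangle-\langle\boldsymbol\theta_{a_t},\mathbf x_t\rangle\Big).
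$$

## 4 Sublinear strategic regret with two actions

Let $n=2$ and $r^A(2)>r^A(1)$. We consider the `Explore-First` algorithm of [1], with the shift signed as in their Proposition 4.2.

1. Assign action 1 for $m$ rounds and then action 2 for $m$ rounds, whatever the contexts.
2. Compute the minimum-norm least-squares estimates $\hat{\boldsymbol\theta}_1,\hat{\boldsymbol\theta}_2$, and set $\hat{\boldsymbol\beta}=\hat{\boldsymbol\theta}_1-\hat{\boldsymbol\theta}_2$.
3. From then on, assign action 1 if $\langle\hat{\boldsymbol\beta},\mathbf x'_t\rangle\ge-\delta\|\hat{\boldsymbol\beta}\|_2$, and action 2 otherwise.

**Theorem 4.1.** *Suppose, as in [1], that $|\langle\boldsymbol\theta_a,\mathbf x_t\rangle|\le1$ almost surely for both actions. Let $K=(4+\sigma^2)d$. If $T\ge8K$ and $m=\lfloor K^{1/3}T^{2/3}\rfloor$, then*

$$
\mathbb E[R(T)]\le6K^{1/3}T^{2/3}.
$$

This is the $d^{1/3}T^{2/3}$ rate of [1, Theorem 4.3], with no logarithmic factor and no covariance assumption. The proof is in Appendix A.

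## 5 $\Omega(T)$ strategic regret with three or more actions

We now prove the main theorem. The statement in [1] is that, under the hypotheses below, some distribution admits no perfect linear policy.

**Theorem 5.1.** *Let $\mathcal X=\mathbb R^2$, $n=3$, and $r^A(2)>r^A(1)=r^A(3)$, and let*

$$
\boldsymbol\theta_1=(1,\tfrac12),\qquad\boldsymbol\theta_2=(0,1),\qquad\boldsymbol\theta_3=(-1,\tfrac12).
$$

*For every $\delta>0$, there is a distribution on five private types under which every policy misclassifies with probability at least $1/5$. In particular, no linear policy achieves perfect classification.*

```
  5 +-----------+-----------+
    |           |           |
  3 |     q     |     q     |
    |           |           |
  1 +-----------p-----------+
    |           |           |
 -1 |     q     |     q     |
    |           |           |
 -3 +-----------+-----------+
   -4    -2     0     2     4
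```

*Figure 1: The five types for $\delta=4$. Only $\mathbf p$ should receive action 2. Type $\mathbf p$ cannot leave the large square, and each type $\mathbf q$ can reach all of its own quarter.*

*Proof.* Rescaling the plane does not change which actions are optimal, so we may take $\delta=4$. Use the uniform distribution on

$$
\mathbf p=(0,1)\qquad\text{and the four points of}\qquad Q=\{-2,2\}\times\{-1,3\}.
$$

At a type $(u,v)$, the advantage of action 2 over the better of the other two actions is

$$
v-\big(|u|+v/2\big)=v/2-|u|.
$$

This equals $1/2$ at $\mathbf p$ and is at most $-1/2$ on $Q$. So action 2 is the only correct action for $\mathbf p$, and it is incorrect for every type in $Q$.

Fix a policy. If it does not misclassify $\mathbf p$, then it assigns action 2 to some context $\mathbf z$ within distance 4 of $\mathbf p$. Such a context lies in the square $[-4,4]\times[-3,5]$, whose four quarters are centered at the points of $Q$. Let $\mathbf q$ be the center of a quarter containing $\mathbf z$. Then

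$$
\|\mathbf z-\mathbf q\|_2\le|z_1-q_1|+|z_2-q_2|\le2+2=\delta.
$$

Type $\mathbf q$ can therefore report $\mathbf z$. Agents strictly prefer action 2, so every best response of $\mathbf q$ obtains action 2, and $\mathbf q$ is misclassified. Thus the policy misclassifies at least one of the five types. $\square$

The regret bound follows from the same five types.

**Corollary 5.2.** *Under this distribution, every online algorithm has $\mathbb E[R(T)]\ge\delta T/40$, even if it knows the distribution and the reward vectors.*

*Proof.* In the original units, the error found above costs at least $\frac12\cdot\frac\delta4=\frac\delta8$. Conditionally on $\pi_t$, a type on which this error occurs arrives with probability at least $1/5$. No type contributes negative regret, so each round contributes at least $\delta/40$ in expectation. $\square$

The only property of the norm used in the proof is $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$. Both results therefore hold for every $\ell_r$ budget with $1\le r\le\infty$. Appendix B shows that the example can be shrunk to meet any prescribed bound on types and rewards, and extends it to all $n\ge3$ and $d\ge2$.

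## 6 Conclusions and future research

The three-action impossibility already appears in a population of five types, each with a unique optimal action. Four of them can jointly imitate the fifth, so the form of the policy is irrelevant.

The population in Appendix B grows with the dimension, and its error guarantee shrinks accordingly. It would be interesting to determine, in terms of the reward vectors and the dimension, the largest error probability that a single distribution can force on every policy.

## References

[1] K. Harris, C. Podimata, and Z. S. Wu. Strategy-aware contextual bandits. *Workshop on Trustworthy and Socially Responsible Machine Learning*, NeurIPS, 2022.

[2] M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. *ITCS*, 2016.

[3] K. Harris, A. Agarwal, C. Podimata, and Z. S. Wu. Strategyproof decision-making in panel data settings and beyond. *SIGMETRICS*, 2024. arXiv:2211.14236.

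[4] B. Trachtenberg and N. Rosenfeld. Strategic classification with non-linear classifiers. *NeurIPS*, 2025. arXiv:2505.23443.

[5] K. Harris, C. Podimata, and Z. S. Wu. Strategic apple tasting. *NeurIPS*, 2023. arXiv:2306.06250.

[6] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64(1), 2002.

[7] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

## A Proofs from Section 4

**Lemma A.1.** *Let $\mathbf x_1,\dots,\mathbf x_{m+1}\in\mathbb R^d$ be i.i.d., and let $y_i=\langle\boldsymbol\theta,\mathbf x_i\rangle+\varepsilon_i$ for $i\le m$, with noise as in Assumption 3.1. Let $\hat{\boldsymbol\theta}$ be the minimum-norm least-squares estimate from these $m$ observations, and put $e=\langle\hat{\boldsymbol\theta}-\boldsymbol\theta,\mathbf x_{m+1}\rangle$. Then*

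$$
\mathbb E\min\{4,e^2\}\le\frac{(4+\sigma^2)d}{m+1}.
$$

*Proof.* Let $X$ be the matrix with rows $\mathbf x_1^\top,\dots,\mathbf x_{m+1}^\top$. Let $H$ be the orthogonal projection onto its column space, and put $h=H_{m+1,m+1}\in[0,1]$. The diagonal entries of $H$ are identically distributed and sum to at most $d$, so $\mathbb E h\le d/(m+1)$.

Append the response $y_{m+1}=\langle\hat{\boldsymbol\theta},\mathbf x_{m+1}\rangle$. Since $\hat{\boldsymbol\theta}$ fits it exactly, $\hat{\boldsymbol\theta}$ is still a least-squares solution, and so $X\hat{\boldsymbol\theta}=H\mathbf y$. Subtracting $X\boldsymbol\theta=HX\boldsymbol\theta$ gives $X(\hat{\boldsymbol\theta}-\boldsymbol\theta)=H(\varepsilon_1,\dots,\varepsilon_m,e)^\top$. The last coordinate of this identity reads

$$
(1-h)e=\sum_{i\le m}H_{m+1,i}\,\varepsilon_i.
$$

Because $H=H^\top=H^2$, the squares of the coefficients on the right sum to $h(1-h)$. Hence $\mathbb E[(1-h)e^2\mid X]\le\sigma^2h$ when $h<1$, and this is trivially true when $h=1$. Finally, a minimum is at most a weighted average, so

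$$
\mathbb E\min\{4,e^2\}\le\mathbb E\big[4h+(1-h)e^2\big]\le(4+\sigma^2)\,\mathbb E h.\qquad\square
$$

*Proof of Theorem 4.1.* The condition $T\ge8K$ ensures that $2m\le T$. The first $2m$ policies are constant, so the agents in those rounds report truthfully. These rounds cost at most $4m$ in total.

In a later round, the smallest value of $\langle\hat{\boldsymbol\beta},\mathbf x'\rangle$ available to the agent is $\langle\hat{\boldsymbol\beta},\mathbf x_t\rangle-\delta\|\hat{\boldsymbol\beta}\|_2$. The agent therefore obtains action 2 exactly when $\langle\hat{\boldsymbol\beta},\mathbf x_t\rangle<0$, so $a_t$ maximizes $\langle\hat{\boldsymbol\theta}_a,\mathbf x_t\rangle$. With $e_a=\langle\hat{\boldsymbol\theta}_a-\boldsymbol\theta_a,\mathbf x_t\rangle$, the regret of the round is at most

$$
\min\{2,|e_1|+|e_2|\}\le\min\{2,|e_1|\}+\min\{2,|e_2|\}.
$$

By Lemma A.1 and Jensen's inequality, each term on the right has expectation at most $\sqrt{K/(m+1)}$. Thus

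$$
\mathbb E[R(T)]\le4m+2T\sqrt{K/(m+1)}\le6K^{1/3}T^{2/3}.\qquad\square
$$

## B Extensions of Section 5

Neither extension is needed for Theorem 5.1. We continue to use units in which $\delta=4$.

### B.1 Bounded types and rewards

The five types may be multiplied by any $\lambda\in(0,1]$ while the budget stays fixed. This preserves their optimal actions. Suppose that type $\lambda\mathbf p$ reports $\mathbf z=\lambda\mathbf p+\mathbf w$, where $\|\mathbf w\|_2\le4$. Quartering the square gives a $\mathbf q\in Q$ with $\|\mathbf p+\mathbf w-\mathbf q\|_2\le4$, and then

$$
\|\mathbf z-\lambda\mathbf q\|_2=\|(1-\lambda)\mathbf w+\lambda(\mathbf p+\mathbf w-\mathbf q)\|_2\le4.
$$

So type $\lambda\mathbf q$ can copy the report. The error probability is still at least $1/5$, and the regret in the original units is at least $\lambda\delta T/40$. For any $\delta,L>0$, a small enough $\lambda$ puts all types in $[-L,L]^2$ and all expected rewards in $[-1,1]$.

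### B.2 More actions and higher dimensions

For $n>3$, make each additional action a copy of action 1 for both the agent and the decision maker. The proof is unchanged.

For $d>2$, pad the reward vectors with zeros. Choose a finite set $N\subset\mathbb R^{d-2}$ such that every vector of Euclidean norm at most 4 is within distance 2 of a point of $N$. Use the uniform distribution on $\{(\mathbf p,\mathbf 0)\}\cup(Q\times N)$.

The advantage of action 2 is again $1/2$ at $(\mathbf p,\mathbf 0)$ and at most $-1/2$ at every other type. Every context available to $(\mathbf p,\mathbf 0)$ is within distance $\sqrt{2^2+2^2+2^2}<4$ of a point of $Q\times N$. Every policy therefore makes an error costing at least $1/2$ with probability at least $1/(1+4|N|)$, and every online algorithm has $\Omega(T)$ strategic regret.
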